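# An accuracy floor for the box-constrained $L_1/L_2$ model in limited-angle CT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimizers of the box-constrained $L_1/L_2$ model on the gradient for parallel-beam computed tomography (CT). The data consist of $K$ equally spaced views in a limited range, with noise at most a small $\delta$, and the grid is $n\times n$ with $n\ge\delta^{-3}$. Let $M=\min\{K,\log(1/\delta)\}$. For every high-contrast phantom made of ellipses with disjoint boundaries and a nonzero $C^3$ shading away from the edges, the $L_1$ error is at least of order $1/M$, and suitable fidelity weights attain this order. For general piecewise smooth images with a ramp in an unmeasured direction, the error is at least of order $1/M^2$. The lower bounds hold for all such data, including exact data, when the weight is at most $c/(M\delta^2)$. For one particular noise they hold for every weight. We also give a shaded phantom on which the $L_1/L_2$ error has order $1/M$, while total variation has error $O(\delta^{1/3})$ from three views.

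## 1. Introduction

Tomosynthesis and many other x-ray scans cover only part of the angular range. The resulting inverse problem is severely ill-conditioned [7], and edges with unmeasured normal directions leave no singularity in the data [8]. With finitely many views there are also nonzero images, called ghosts, whose projections all vanish [9, 10, 11]. The regularizer therefore decides much of the reconstruction.

The ratio of the $L_1$ and $L_2$ norms of the gradient was introduced in [3]. Wang, Tao, Nagy, and Lou [1] combined it with a box constraint for limited-angle CT. They proved, under assumptions on the iterates, that a splitting algorithm has a subsequence converging to a critical point. They reported clear gains over total variation (TV) on piecewise constant phantoms, and suggested that the denominator reduces staircasing. The regularizer has since been applied to other imaging problems [2, 20]. For sparse vectors there are results on existence [4], recovery [5], and hardness [6]. We know of no bound on the reconstruction error of the CT model.

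Nonconvex penalties are known to favor jumps [12, 13]. The closest quantitative results are those of Gobbino and Picenni [14] and Picenni [15], who determine the staircase scale for one-dimensional Perona–Malik denoising. In denoising, a staircase with step width $p$ has a fidelity cost polynomial in $p$.

We show that in limited-angle CT this cost can be exponentially small, and exactly zero when $p$ is a small multiple of $1/K$. The ratio meanwhile decreases by order $p$, and the decrease comes from its denominator. This leads to three contributions, all for parallel beams, small noise, and fine grids.

1. We prove an error lower bound of order $1/M^2$ for each piecewise smooth image with a ramp in an unmeasured direction. This includes every nonzero compactly supported $C^2$ image.
2. For high-contrast ellipse phantoms with smooth shading away from their disjoint edges, we determine the exact order $1/M$, that is, $1/K+1/\log(1/\delta)$.
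3. For every symmetric scanning range we construct a phantom on which $L_1/L_2$ has this floor, while TV converges at a Hölder rate from three views.

The bounds hold for each individual image, and the third result shows that the floor can be due to the model alone. They concern images whose objective value is close to the infimum, so they limit what better optimization can achieve. They make no claim about arbitrary critical points.

Section 2 fixes the models and Section 3 constructs the staircases. Section 4 contains the error analysis, and Section 5 the comparison with TV. Section 6 concludes. The lemmas of Section 4 are proved in the Appendix.

## 2. Preliminaries

Divide $\Omega=[-\frac12,\frac12)^2$ into $n\times n$ pixels of side $h=1/n$. Let $X$ be the set of images that are constant on pixels and take values in $[0,1]$. Norms of images are Lebesgue norms on $\Omega$. As in [2], we use periodic differences $\Delta_iu(x)=u(x+h\mathbf e_i)-u(x)$. A *step* is a pair $(x,i)$, where $x$ is a pixel center and $i\in\{1,2\}$. Summing over steps, define
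$$T(u)=h\sum|\Delta_iu(x)|,\qquad J(u)=h\sum|\Delta_iu(x)|^2 .$$
Then $J\le T$ on $X$.

Fix a closed angular range of length $\Theta\in(0,\pi)$. Let $\theta_1,\dots,\theta_K$, $K\ge2$, be equally spaced in it, including both endpoints. Put $\omega_\theta=(\cos\theta,\sin\theta)$ and $\tau_\theta=(-\sin\theta,\cos\theta)$. Extending images by zero, define
$$P_\theta u(t)=\int u(t\omega_\theta+y\tau_\theta)\,dy,\qquad Au=(P_{\theta_j}u)_{j=1}^K,\qquad \|Au\|^2=\frac1K\sum_j\|P_{\theta_j}u\|_{L_2(\mathbb R)}^2 .$$
We have $\|Au\|\le2\|u\|_2$. A unit vector $\nu$ is *invisible* if $\nu\cdot\tau_\theta\neq0$ throughout the angular range.

The ground truth is a function $\bar u:\Omega\to[0,1]$, and $\bar u_n\in X$ denotes its samples at the pixel centers. Throughout,
$$\|f-A\bar u\|\le\delta\le\delta_0,\qquad n\ge\delta^{-3},\qquad M=\min\{K,\log(1/\delta)\}. \tag{2.1}$$
Positive constants such as $c,C,\delta_0$ depend only on $\bar u$ and the angular range. They never depend on $n,K,\delta,f$, or the weight $\lambda$. Since $\delta$ is only an upper bound, exact data are allowed.

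### 2.1. Total variation

The box-constrained anisotropic TV model is
$$\min_{u\in X}\ T(u)+\frac\lambda2\|Au-f\|^2. \tag{2.2}$$

### 2.2. $L_1/L_2$ on the gradient

The box-constrained model of [1] is
$$\min_{u\in X}\ F(u):=R(u)+\frac\lambda2\|Au-f\|^2,\qquad R=T/\sqrt J, \tag{2.3}$$
with $R=+\infty$ on constant images. Here $R$ is the ratio in [1] divided by $\sqrt n$, which only rescales $\lambda$.

## 3. The proposed construction

### 3.1. A local energy below the ratio

We replace the ratio by a difference, in the spirit of fractional programming [19]. Set
$$\kappa=\min\Big\{1,\frac{T(\bar u_n)}{2J(\bar u_n)}\Big\}\in[\tfrac12,1],\qquad d(y,y')=|y-y'|-\kappa|y-y'|^2,$$
and
$$E(u)=T(u)-\kappa J(u)=h\sum d\big(u(x),u(x+h\mathbf e_i)\big).$$
Expanding the square gives
$$R^2=4\kappa E+\frac{(T-2\kappa J)^2}{J}\ \ge\ 4\kappa E. \tag{3.1}$$

On $[0,1]$ we have $0\le d(y,y')\le|y-y'|$, and $d$ satisfies the triangle inequality. For a third point between $y$ and $y'$, this follows from concavity. For a third point at distance $t$ outside that interval, the excess is $2t\,(1-\kappa(|y-y'|+t))\ge0$.

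A smooth ramp of height $t$ costs almost $t$ in this energy, while a jump of the same height costs $t-\kappa t^2$. We next create such jumps with almost no change in the data.

### 3.2. Invisible staircases

Let $\sigma(t)=\frac12-(t-\lfloor t\rfloor)$. This sawtooth has slope $-1$ and upward unit jumps.

**Lemma 3.1.** *Let $\nu$ be invisible, let $Q\subset\Omega$ be an open axis-parallel rectangle, and let $Q'$ be the concentric rectangle with half the side lengths. There are $c_1>0$ and a compact set $Q''\subset Q$ such that, for each integer $N\ge1$ and $p=c_1/N$, some function*
$$s(x)=p\,\chi(x)\,\sigma(\nu\cdot x/p)+r(x)$$
*has the following properties.*

*(a) $\chi=\chi_1(x_1)\chi_2(x_2)$ is smooth, with $0\le\chi_i\le1$, $\int|\chi_i'|\le2$, $\chi=1$ on $Q'$, and $p|\nabla\chi|\le1/100$.*

*(b) $\chi$ and $r$ vanish outside $Q''$, $r$ is $C^1$, and $|\nabla r|\le\exp(-N)$.*

*(c) $As=0$ if $K\le N$, and $\|As\|\le C\exp(-N)$ for every $K$.*

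The proof uses two classical devices: a derivative along the rays has zero projection, and Ehrenpreis cutoffs control many derivatives at once [16, §§1.3–1.4].

*Proof.* Obtain $\chi_i$ by convolving the indicator of an interval with $2N+1$ smooth probability densities of width a small multiple of $1/N$. Each derivative can fall on a different density. Hence, for a constant $B_0$, every derivative of $\chi$ of order $k\le2N+1$ along unit vectors is bounded by $(B_0N)^k$. Let $\gamma=\min_\theta|\nu\cdot\tau_\theta|$ and $p=\gamma/(100B_0N)$. This gives (a).

Let $\sigma_0=\sigma$, and let $\sigma_{k+1}$ be the periodic antiderivative of $\sigma_k$ with mean zero, so that $|\sigma_k|\le1$. Put
$$S_k(x)=p^{k+1}\sigma_k(\nu\cdot x/p),\qquad D_j=\frac{\tau_{\theta_j}\cdot\nabla}{\tau_{\theta_j}\cdot\nu}.$$
Then $D_jS_{k+1}=S_k$. For a polynomial $\Gamma(t)=\sum\Gamma_kt^k$ whose coefficients are polynomials in the $D_j$, write $[\Gamma]_l=\sum_k(\Gamma_k\chi)S_{k+l}$. The product rule gives
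$$D_j[\Gamma]_1=[(1+tD_j)\Gamma]_0 .$$
The function $[\Gamma]_1$ is Lipschitz and compactly supported. Therefore
$$P_{\theta_j}[\Gamma]_0=0\quad\text{whenever } 1+tD_j \text{ divides } \Gamma. \tag{3.2}$$

If $K>N$, take $s=[1]_0$ and $r=0$. Apply (3.2) to $1-(-tD_j)^N$. The $j$th projection of $s$ equals that of $[(-tD_j)^N]_0$, a function bounded by $100^{-N}$. This gives (c).

If $K\le N$, let $\Pi=\prod_j(1+tD_j)$. Let $\Gamma$ be $\Pi$ times the Taylor polynomial of degree $N$ of $1/\Pi$, and take $s=[\Gamma]_0$. Then $As=0$ by (3.2), and
$$\Gamma=1+\sum_{k=N+1}^{N+K}\Gamma_kt^k,$$
where $\Gamma_k$ is homogeneous of degree $k$ in the $D_j$. The absolute values of all coefficients sum to at most $2^K\binom{N+K}{K}\le8^N$. Thus $r=[\Gamma-1]_0$ is $C^1$ and satisfies $|\nabla r|\le2\cdot8^N100^{-N-1}\le\exp(-N)$. ∎

## 4. Error analysis

We use the following assumptions on $\bar u$.

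**A1 (piecewise smoothness).** The image vanishes near $\partial\Omega$. For some $B$, each horizontal or vertical segment across $\Omega$ splits into at most $B$ intervals, possibly points, on which $\bar u$ is $C^2$ with first and second derivatives bounded by $B$. For each $w>0$, the segments having an interval of length at most $w$ lie in at most $B$ strips of width $Bw$.

**A2 (a ramp in an unmeasured direction).** There are an invisible $\nu$, a number $a>0$, and an open axis-parallel rectangle $Q$, with side lengths $q_1,q_2$, on which $\bar u$ is Lipschitz. If $\nu_i\ne0$, then $\operatorname{sign}(\nu_i)\,\partial_i\bar u\ge2a$ on $Q$. If $\nu_i=0$, then $q_i\ge64/a$.

**A3 (a shaded high-contrast phantom).** We have $\bar u=v+\sum_jb_j\mathbf 1_{\mathcal E_j}$, where $v\in C^3$ is nonzero and all terms vanish near $\partial\Omega$. The finitely many ellipses $\mathcal E_j$ have boundaries disjoint from each other and from $\operatorname{supp}\nabla v$. Writing $\mathrm{Per}_j$ for twice the sum of the width and height of $\mathcal E_j$, we require
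$$2\sum_jb_j^2\,\mathrm{Per}_j>\sum_j|b_j|\,\mathrm{Per}_j+\|\partial_1v\|_1+\|\partial_2v\|_1. \tag{4.1}$$

**Remark 4.1.** A1 covers finite sums of $C^2$ functions times indicators of ellipses and polygons whose boundaries are disjoint or cross transversally. The two sides of (4.1) are the limits of $2J(\bar u_n)$ and $T(\bar u_n)$. Thus (4.1) gives $\kappa\le\kappa_0<1$ for large $n$. It holds, for example, for a bright skull around weakly varying dark tissue.

A3 implies A1 and A2. To see A2, choose an invisible $\nu$ with $\nu_1\nu_2\neq0$. For small $t>0$, the function $v-t\,\nu\cdot x$ has an interior extremum. There $\nabla v=t\nu$, so a small rectangle around this point will do. The same argument applies to every nonzero $C^2$ image vanishing near $\partial\Omega$.

The first lemma produces an image with lower energy than the truth. The second describes what the data determine. The last two show that lower energy is impossible close to the truth. For $u\in X$ we write
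$$e=u-\bar u_n,\qquad\eta=\|e\|_1 .$$

**Lemma 4.2 (staircase competitor).** *Under A1–A2 and (2.1), we have $\|\bar u_n-\bar u\|_1\le Ch$, and there is $\tilde u\in X$ such that*
$$\|A\tilde u-A\bar u\|\le\delta,\qquad R(\tilde u)^2\le4\kappa\big(E(\bar u_n)-c/M\big)\le C .$$

**Lemma 4.3 (low frequencies).** *Suppose $1\le L\le K$ and $\|Ae\|\le\exp(-L)$. Then $\eta\le C(1+T(e))/L$. Moreover, for every $k\ge1$ and every smooth periodic $\phi$,*
$$\Big|\int e\phi\Big|\le C_kL^{-k}\|\phi\|_{C^k}.$$

**Lemma 4.4 (general energy bound).** *Under A1, every $u\in X$ satisfies $E(u)\ge E(\bar u_n)-C(\sqrt\eta+h)$.*

**Lemma 4.5 (sharp energy bound).** *Under A3, there is $L_0$ such that if $L_0\le L\le K$ and $\max\{h,\|Ae\|\}\le\exp(-L)$, then*
$$E(u)\ge E(\bar u_n)-C\eta-CL^{-6/5}.$$

Fix a sufficiently small constant $c_0\in(0,1)$. Call $u\in X$ a *near-minimizer* if $F(u)\le\inf F+c_0/M$. Near-minimizers always exist, and they include all global minimizers. We consider two situations.

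- **(i)** The data $f$ are arbitrary subject to (2.1), and $0<\lambda\le c_0/(M\delta^2)$.
- **(ii)** The data are $f=A\tilde u$, which satisfy (2.1), and $\lambda>0$ is arbitrary.

**Theorem 4.6 (piecewise smooth images).** *Assume A1–A2 and (2.1). In both situations, every near-minimizer satisfies*
$$\|u-\bar u\|_1\ge c/M^2 .$$

*Proof.* In both situations $\frac\lambda2\|A\tilde u-f\|^2\le2c_0/M$. Hence
$$R(u)\le F(u)\le R(\tilde u)+3c_0/M\le C. \tag{4.2}$$
For small $c_0$, (3.1) and Lemma 4.2 give
$$E(u)\le E(\bar u_n)-c/M. \tag{4.3}$$
Lemma 4.4 then yields $\sqrt\eta+h\ge c/M$. The claim follows because $\|u-\bar u\|_1\ge\eta-Ch$, and $h\le\delta^3$ is negligible compared with $M^{-2}$. ∎

**Theorem 4.7 (sharp lower bound).** *Assume A3 and (2.1). In both situations, every near-minimizer satisfies*
$$\|u-\bar u\|_1\ge c\Big(\frac1K+\frac1{\log(1/\delta)}\Big).$$

*Proof.* It suffices to prove the bound $c/M$. For $M$ below any fixed constant, it follows from Theorem 4.6.

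Suppose that $M$ is large and $\lambda\ge\exp(M)$. By (4.2),
$$\|Ae\|\le C\lambda^{-1/2}+\delta+C\sqrt h\le\exp(-M/4).$$
Lemma 4.5 with $L=M/4$, together with (4.3), gives $c/M\le C\eta+CM^{-6/5}$. Thus $\eta\ge c/M$, and the same bound holds for $\|u-\bar u\|_1$ with a smaller constant.

If $\lambda<\exp(M)$, replace $\delta$ by $\delta'=\min\{\delta_0,1/\lambda\}\ge\delta$, and let $M'\le M$ be the corresponding value of $M$. Condition (2.1) still holds, and $u$ remains a near-minimizer. For small $\delta_0$ we have $\lambda\le1/\delta'\le c_0/(M'\delta'^2)$, so situation (i) applies. Either $M'\le\log(1/\delta_0)$ or $\lambda\ge\exp(M')$. The cases already treated give an error of at least $c/M'\ge c/M$. ∎

**Theorem 4.8 (matching upper bound).** *Assume A1–A2 and (2.1), and let $\delta^{-1}\le\lambda\le\delta^{-2}$. Then every near-minimizer satisfies $\|u-\bar u\|_1\le C/M$.*

*Proof.* We may assume that $M$ is large. Comparison with $\tilde u$ gives $F(u)\le C$. Since $J\le T$, we get $T(u)\le R(u)^2\le C$. Also $\|Ae\|\le C\sqrt\delta\le\exp(-M/4)$. Now apply Lemma 4.3. ∎

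**Remark 4.9.** In situation (ii) the data do not depend on $\lambda$. Hence no rule for choosing $\lambda$ avoids the floor, even a rule that knows $\bar u$. The lower bounds also hold for the root mean squared error, since $\|\cdot\|_1\le\|\cdot\|_2$ on $\Omega$.

## 5. Comparison with total variation

Take the angular range $[-\Theta/2,\Theta/2]$, with any $\Theta\in(0,\pi)$. Our example is a rod with soft ends,
$$\bar u(x)=\mathbf 1_{\{|x_1|<\ell\}}\,\psi(x_2).$$
Here $\psi=1$ on $[-\frac14,\frac14]$, and $\psi$ falls linearly to zero over a length $\ell/64$ at each end.

Let $\varepsilon=\tan(\Theta/2)$. Fix a smooth odd function $Z$, supported in $[-0.4,0.4]$, with $|Z|\le1$ and $Z=-1$ on $[0.15,0.35]$. Choose $\ell>0$ so that
$$\ell\le\min\{1,\varepsilon\}/20,\qquad 2\ell^2\|Z''\|_\infty\le\varepsilon .$$

**Theorem 5.1 (separation from TV).** *For this phantom, under (2.1), the following hold.*

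*(a) In situations (i) and (ii), every near-minimizer of (2.3) satisfies $\|u-\bar u\|_1\ge c/M$.*

*(b) If $K\ge3$ is odd and $\lambda=\delta^{-4/3}$, every minimizer of (2.2) satisfies $\|u-\bar u\|_1\le C\delta^{1/3}$.*

The weight in (b) also satisfies (i) and the hypothesis of Theorem 4.8. With this weight and identical data, TV converges from three views as $\delta\to0$. The $L_1/L_2$ minimizers fail to converge to $\bar u$ for any fixed number of views.

*Proof of (a).* A1 holds, and A2 holds on the rising end with $\nu=\mathbf e_2$ and $a=32/\ell$. Hence (4.3) holds. We also have $\limsup_n\kappa\le(1+5\ell)/2<1$. It remains to show that
$$E(u)\ge E(\bar u_n)-C(\eta+h).$$

In each row, choose one pixel with $|x_1|<\ell$ and one with $|x_1|>\ell$ at which $|e|\le Ch\sum_{\rm row}|e|$. The periodic row consists of two paths joining these pixels. By the triangle inequality, its sum of $d$ is at least $2d(\psi(x_2),0)-Ch\sum_{\rm row}|e|$. This treats the horizontal steps.

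For the vertical steps, use Lemma A.1(a) with $z=Z(x_2)$. We have $z\Delta_2\bar u_n=|\Delta_2\bar u_n|$, and summation by parts gives $|h\sum z\Delta_2G(e)|\le C\eta$. ∎

*Proof of (b).* We construct a dual certificate, as in the source-condition method [18]. In this proof, let $g=u-\bar u$ and $r=\|Ag\|$. Let $r_1$ be the sum of the $L_1$ norms of $P_0g$ and $P_{\Theta/2}g$. Both angles are measured, since $K$ is odd. Comparison with $\bar u_n$ gives
$$T(u)+\frac\lambda4r^2\le T(\bar u_n)+C\delta^{2/3}. \tag{5.1}$$

In particular, $g$ has bounded variation uniformly. Comparing $g$ with its rotations shows that $\|P_\theta g-P_{\theta'}g\|_1\le C|\theta-\theta'|$. For $0<t\le1$, at least $ctK$ measured angles lie within $t$ of any given measured angle. One of them has $\|P_\theta g\|_2\le Cr/\sqrt t$. Hence $r_1\le C(t+r/\sqrt t)$, and optimizing gives
$$r_1\le Cr^{2/3}. \tag{5.2}$$

On the strip $\Sigma=\{|x_1|<\ell\}$, put $W=\varepsilon Z(x_2+x_1/\varepsilon)$. Let $W_0$ be the function affine in $x_1$ that agrees with $W$ at $x_1=\pm\ell$. Define
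$$z_1=-\frac{x_1}\ell+W-W_0,\qquad z_2=\frac1{2\ell}\int_{-\ell}^{\ell}Z(x_2+t/\varepsilon)\,dt .$$
Outside $\Sigma$, set $z_2=0$ and continue $z_1$ linearly in $x_1$ to zero at $x_1=\pm\frac12$.

The interpolation error satisfies $|W-W_0|\le\|Z''\|_\infty(\ell^2-x_1^2)/(2\varepsilon)$. Thus $|z_i|\le1$ everywhere, and on $\Sigma$,
$$1-|z_1|\ge\tfrac12(1-|x_1|/\ell),\qquad \operatorname{div}z=-1/\ell+Z'(x_2+x_1/\varepsilon).$$
On the sides and ends of the rod, $z_i$ equals the sign of the measure $\partial_i\bar u$. Therefore $-\int\bar u\operatorname{div}z=T(\bar u_n)+O(h)$.

Outside $\Sigma$ we have $g=u\ge0$, so the view $\theta=0$ gives $\int_{\Omega\setminus\Sigma}|g|\le r_1$. The function $\operatorname{div}z$ is a sum of three bounded functions: one of $x_1$, one of $x_1+\varepsilon x_2$, and one supported outside $\Sigma$. Hence $|\int g\operatorname{div}z|\le Cr_1$. Integration by parts now gives
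$$T(u)\ge T(\bar u_n)+\tfrac12V-C(r_1+h),\qquad V=\int_\Sigma(1-|x_1|/\ell)\,d|\partial_1u| .$$
With (5.1) and (5.2), this yields $V+\delta^{-4/3}r^2\le C(\delta^{2/3}+r^{2/3})$. It follows that $r\le C\delta$ and $V+r_1\le C\delta^{2/3}$.

Let $\phi(x_2)$ be the mean of $g$ across the strip, extended by zero. On each row,
$$\int_{-\ell}^{\ell}|g-\phi|\,dx_1\le\int_{(-\ell,\ell)}\frac{\ell^2-x_1^2}{\ell}\,d|\partial_1u| .$$
Consequently $\|g-\mathbf 1_\Sigma\phi\|_1\le C\delta^{2/3}$.

Put $\Phi(y)=\int_{-\infty}^y\phi$. Up to a fixed rescaling, the projection of $\mathbf 1_\Sigma\phi$ at angle $\Theta/2$ is $\Phi(y+\ell/\varepsilon)-\Phi(y-\ell/\varepsilon)$. This difference therefore has $L_1$ norm $O(\delta^{2/3})$. Telescoping from the left gives $\|\Phi\|_{L_1(-1,2)}\le C\delta^{2/3}$.

The variation of $\phi$ is at most $C$. Comparing $\phi$ with its averages over intervals of length $t\le1$, we obtain $\|\phi\|_1\le C(t+\delta^{2/3}/t)$. Take $t=\delta^{1/3}$. ∎

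**Remark 5.2.** We do not claim that TV is better on every shaded image. When $\nu_1\nu_2\ne0$, adding our staircase leaves the anisotropic TV unchanged. In that case TV is indifferent to the staircase, while the denominator of the ratio rewards it.

## 6. Conclusions and future works

On shaded high-contrast ellipse phantoms, the error of the box-constrained $L_1/L_2$ model has order $1/K+1/\log(1/\delta)$ under (2.1) for suitable weights. Exact minimization does not improve this order, and in the worst case over the noise neither does tuning the weight. On the rod, TV achieves a polynomial rate. These results are asymptotic and are compatible with the experiments of [1], whose synthetic phantoms have no shading.

The gap between $1/M^2$ and $1/M$ remains open when the shading reaches the edges, the edges cross, or the contrast is low. Fan beams, coarse grids, and the critical points selected by particular algorithms also require further work.

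## Appendix A. Proofs

We begin with two one-step inequalities. They are discrete calibrations in the spirit of [17], with an additional coercive term. Write $d(x,i)=d(u(x),u(x+h\mathbf e_i))$ and $H(y)=y|y|$.

**Lemma A.1.** *Let $\kappa\le\kappa_0<1$, $u\in X$, and $z\in[-1,1]$.*

*(a) There is a function $G$, depending only on $\kappa_0$, with $|G(y)|\le|y|$ and $|G(y)-y|\le Cy^2$, such that on each step where $|\Delta_i\bar u_n|\le Ch$,*
$$d(x,i)\ge z\Delta_i\bar u_n+z\Delta_iG(e)+c|\Delta_iH(e)|-Ch\big(|e(x+h\mathbf e_i)|+h\big).$$

*(b) Let $0\le\alpha<\beta\le1$ and $t=\beta-\alpha$. Put $u^\circ=u-\min\{\max\{u,\alpha\},\beta\}$. On every step,*
$$d(x,i)\ge z\big((1-\kappa t)\Delta_iu-\Delta_iu^\circ\big)+(1-\kappa)|\Delta_iu^\circ| .$$

*Proof.* (a) Let $G_\Lambda(y)=y/(1+\Lambda|y|)$ with $\Lambda=2/(1-\kappa_0)$. Its derivative is positive, even, and decreasing in $|y|$. Its increment over an interval of length $t\le1$ is therefore at most $t/(1+\Lambda t/2)\le t-\kappa t^2$.

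Take $G=G_{2\Lambda}$. Then $G_\Lambda'\ge G'+cH'$ on $[-1,1]$. With $e'=e(x+h\mathbf e_i)$, it follows that
$$d(x,i)\ge|G(e'+\Delta_i\bar u_n)-G(e(x))|+c\,|H(e'+\Delta_i\bar u_n)-H(e(x))| .$$
Now expand at $e'$, using $|G'(y)-1|+|H'(y)|\le C|y|$.

(b) Put $D=|\Delta_iu|$ and $Y=|\Delta_iu^\circ|$. The two differences have the same sign, $0\le D-Y\le t$, and $Y+t\le1$. Hence
$$d-\big((1-\kappa t)D-Y\big)=Y-\kappa D(D-t)\ge(1-\kappa)Y .$$
Since $D(D+t)=D(D-Y)+D(Y+t)\le2D-Y$, we also have
$$d+\big((1-\kappa t)D-Y\big)\ge(1-\kappa)(2D-Y)\ge(1-\kappa)Y .\qquad∎$$

### A.1. Proof of Lemma 4.2

Suppose a $[0,1]$-valued function has variation at most $C$ on every axis-parallel line. Sampling one coordinate at a time changes it by $O(h)$ in $L_1$, and hence by $O(\sqrt h)$ in $L_2$. By A1 this applies to $\bar u$. Assumptions A1–A2 also give $c\le T(\bar u_n)\le C$.

Take $s$ from Lemma 3.1 with $N=\lceil C_1M\rceil$, where $C_1\ge2$ is large. Then take $\delta_0$ small enough that $h\le p^2$. Let $u'$ be the samples of $\bar u+as$.

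*Change in $T$.* Suppose $\nu_i\neq0$. Along $\operatorname{sign}(\nu_i)\mathbf e_i$, the function $s$ has nonnegative jumps and derivative at least $-2$ between them. Thus $\bar u+as$ is monotone on each such segment of $Q$, and it agrees with $\bar u$ near the endpoints. So $u'\in X$, and the discrete variation in direction $i$ is unchanged.

If $\nu_i=0$, the variation of $as$ along a line in direction $i$ is at most $a(p+\exp(-N))\le2ap$. These lines change $T$ by at most $2ap|Q|/q_i$. In either case,
$$|T(u')-T(\bar u_n)|\le a^2p|Q|/32 .$$

*Change in $J$.* Choose $i$ with $|\nu_i|\ge1/\sqrt2$. At least $|Q|/(2q_ih)-1$ grid lines in direction $i$ cross $Q'$. Each meets at least $q_i/(2\sqrt2\,p)-1$ jumps of height $ap$ there. By monotonicity, the steps containing these jumps have size at least $ap$.

The steps of $\bar u_n$ inside $Q$ contribute only $O(h)$ to $J$. All steps of $u'$ inside $Q$ have size $O(p)$, and $T(u')\le C$. For large $C_1$, therefore,
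$$a^2p|Q|/8\le J(u')-J(\bar u_n)\le Cp .$$
Since $\kappa\ge\frac12$, we obtain $E(u')\le E(\bar u_n)-a^2p|Q|/32$.

*The square in (3.1).* If $T(\bar u_n)\le2J(\bar u_n)$, set $\tilde u=u'$. Otherwise $\kappa=1$. In that case, obtain $\tilde u$ from $u'$ by setting
$$\big\lfloor(T(\bar u_n)-2J(\bar u_n))/(4h)\big\rfloor=O(n)$$
isolated pixels in the empty margin equal to $1$. Each such pixel adds $4h$ to both $T$ and $J$, so $E$ is unchanged. The total change in the image is $O(\sqrt h)$ in $L_2$.

In both cases $|T(\tilde u)-2\kappa J(\tilde u)|\le Cp$, and hence $J(\tilde u)\ge c$. The last term in (3.1) is $O(p^2)$, which the gain absorbs for large $C_1$. This proves the bound on $R(\tilde u)$.

Finally, either $K\le N$ and $As=0$, or $M=\log(1/\delta)$ and $\|As\|\le C\delta^2$. Thus $\|A\tilde u-A\bar u\|\le C(\delta^2+\sqrt h)\le\delta$. ∎

### A.2. Proof of Lemma 4.3

This is a stable version of the classical moment argument for ghosts; compare [9, 10].

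Let $1\le m\le K/2$ be an integer. At least half of the views satisfy $\|P_\theta e\|_2\le\sqrt2\exp(-L)$. Among them choose $\vartheta_0<\dots<\vartheta_{m-1}$ with consecutive gaps at least $\Theta/(4m)$. The moment
$$\mu_k(\theta)=\int e(x)(x\cdot\omega_\theta)^k\,dx=\int P_\theta e(t)\,t^k\,dt$$
is a homogeneous polynomial of degree $k$ in $\omega_\theta$. For $k<m$, Lagrange interpolation gives
$$\mu_k(\theta)=\sum_{j=0}^k\mu_k(\vartheta_j)\prod_{\substack{0\le l\le k\\ l\ne j}}\frac{\sin(\theta-\vartheta_l)}{\sin(\vartheta_j-\vartheta_l)} .$$
Each denominator has absolute value at least $c|j-l|/m$. Hence, for every $\theta$,
$$|\mu_k(\theta)|\le C\exp(-L)\frac{(Cm)^k}{k!}\le\exp(Cm-L).$$

Expand $\exp(-\mathrm i\,\xi\cdot x)$ to degree $m-1$. Since $|e|\le1$ and $|x|\le1/\sqrt2$, we obtain
$$|\hat e(\xi)|\le\exp(Cm-L)+2^{-m}\qquad(|\xi|\le m/4).$$
Choosing $m$ to be a small multiple of $L$ gives $|\hat e(\xi)|\le C\exp(-cL)$ for $|\xi|\le cL$. For bounded $L$ this estimate is trivial.

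The bound on $\int e\phi$ follows from Parseval's identity on the torus, split at frequency $cL$. For the bound on $\eta$, convolve the periodic extension of $e$ with a rescaled Schwartz kernel of integral one whose spectrum lies in $|\xi|\le cL$. The convolution is $O(L^2\exp(-cL))$. It differs from $e$ by at most $CT(e)/L$ in $L_1$, because $\|e-e(\cdot-y)\|_1\le|y|\,T(e)$. ∎

### A.3. Proof of Lemma 4.4

For an integer $m\ge1$ with $w=mh\le\frac12$, put
$$E_m(u)=\frac hm\sum d\big(u(x),u(x+w\mathbf e_i)\big).$$
The triangle inequality gives
$$E(u)\ge E_m(u)\ge E_m(\bar u_n)-4\eta/w .$$

We claim that $E(\bar u_n)-E_m(\bar u_n)\le Cw$. For a window of $m$ consecutive steps, define its defect as the sum of $d$ over those steps minus $d$ between its endpoints. Then $E(\bar u_n)-E_m(\bar u_n)$ is $h/m$ times the sum of all defects.

Consider a line whose intervals in A1 are all longer than $w$. A window inside one interval has defect $O(w^2)$. Indeed, either $\bar u$ is monotone there, or its derivative vanishes somewhere and is $O(w)$ throughout. There are $O(m)$ other windows. Each contains one breakpoint and has defect $O(w)$. Such a line therefore contributes $O(hw)$.

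By A1 there are $O(w/h)$ remaining lines, and each contributes $O(h)$. This proves the claim.

Now choose $w\in[\sqrt\eta,\sqrt\eta+h]$. If this forces $w>\frac12$, the lemma follows from $E(u)\ge0$ and $E(\bar u_n)\le C$. ∎

### A.4. Proof of Lemma 4.5

Choose fixed, mutually separated neighborhoods $U_0$ of $\operatorname{supp}\nabla v$ and $U_j$ of $\partial\mathcal E_j$. For $j\ge1$ we may assume that $\bar u$ takes exactly two values on $U_j$. Write $E(\cdot\,;U)$ and $T(\cdot\,;U)$ for the sums over steps starting in $U$. Since $d\ge0$, and every nonzero step of $\bar u_n$ starts in some $U_j$, it suffices to prove the inequality on each $U_j$.

Put $\rho=L^{-9/10}$ and $w=\rho^{2/3}=L^{-3/5}$. For a smooth field $z$ and a pixel image $g$ with $|g|\le C$, summation by parts gives
$$\langle z,g\rangle:=h\sum z_i(x)\Delta_ig(x)=-\int g\operatorname{div}z+O(h\|z\|_{C^2}). \tag{A.1}$$
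Let $k_\rho$ be a standard even nonnegative mollifier of radius $\rho$. Suppose $\|z\|_{C^l}\le C_l\rho^{-l}$ for all $l$. Lemma 4.3, applied with $38$ derivatives, then gives
$$\langle z,e\rangle=O(L^{-2}),\qquad \|k_\rho*e\|_\infty=O(L^{-2}). \tag{A.2}$$
Errors of the form $h$ times a fixed power of $L$ are $O(L^{-2})$, since $h\le\exp(-L)$.

*The shaded region.* Take $z_i=k_w*\operatorname{sign}(\partial_iv)$. For large $L$ it is supported in a fixed open set $V\Subset U_0$. Since $v\in C^3$ and $k_w$ is even,
$$\int z_i\,\partial_iv=\int\operatorname{sign}(\partial_iv)\,(k_w*\partial_iv)\ge\|\partial_iv\|_1-Cw^2 .$$
Thus $\langle z,\bar u_n\rangle\ge E(\bar u_n;U_0)-Cw^2$. Sum Lemma A.1(a) over $U_0$, and use (A.1), (A.2), and $|\operatorname{div}z|\le C/w$. This gives
$$E(u;U_0)\ge E(\bar u_n;U_0)-C(\eta+w^2)+c\,T(H(e);U_0)-\frac Cw\int_Ve^2 . \tag{A.3}$$

The data control the last term. Using (A.2), Jensen's inequality, and $|y-y'|^2\le2|H(y)-H(y')|$, we get
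$$\int_Ve^2\le2\int k_\rho(y)\int_V|e(x)-e(x-y)|^2\,dx\,dy+CL^{-4}\le C\rho\,T(H(e);U_0)+CL^{-4}.$$
Since $\rho/w\to0$, the coercive term in (A.3) absorbs the first part of this bound. As $w^2=L^{-6/5}$, the inequality holds on $U_0$.

*An edge.* Let $U=U_j$ with $j\ge1$. Let $\alpha<\beta$ be the values of $\bar u$ on $U$, and put $t=\beta-\alpha$. Write the edge as $\{\varphi=0\}$, where $\varphi$ is quadratic and positive on the side where $\bar u=\beta$.

Let $S:\mathbb R\to[-1,1]$ be smooth and equal to the sign function outside $[-1,1]$. Let $\zeta:\mathbb R\to[0,1]$ be a smooth cutoff with $\zeta(0)=1$ and small fixed support. Define
$$z_i=S\Big(\frac{\partial_i\varphi}{w}\Big)\,\zeta\Big(\frac{\varphi}{\rho+(\partial_i\varphi)^2}\Big).$$
This field is supported in a fixed open set $V\Subset U$ and satisfies $\|z\|_{C^l}\le C_l\rho^{-l}$.

With $y=\partial_i\varphi$, the support of $z_i$ lies in $\{|\varphi|\le C(\rho+y^2)\}$, and
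$$|\partial_iz_i|\le Cw^{-1}\mathbf 1_{\{|y|\le w\}}+C(\rho+y^2)^{-1/2}.$$
Near the two points of the edge where $y=0$, the pair $(\varphi,y)$ is a smooth coordinate system. Elsewhere $\partial_iz_i$ is uniformly bounded. Consequently,
$$\int|\operatorname{div}z|^{5/2}\le C+C\rho w^{-3/2}+C\int_{-1}^1|y|^{-1/2}\,dy\le C. \tag{A.4}$$

On the edge, $z_i$ equals the sign of the $i$th component of the normal $\nabla\varphi/|\nabla\varphi|$, except on arcs of length $O(w)$ where that component is $O(w)$. Hence $\langle z,\bar u_n\rangle\ge t\,\mathrm{Per}_j-Cw^2$. Counting the grid lines that meet the ellipse gives $E(\bar u_n;U)\le t(1-\kappa t)\mathrm{Per}_j+Ch$. Summing Lemma A.1(b) and using (A.2), we obtain
$$E(u;U)\ge E(\bar u_n;U)-Cw^2+(1-\kappa_0)\,T(u^\circ;U)-|\langle z,u^\circ\rangle| .$$

On the pixels centered in $U$ we have $|u^\circ|\le|e|$. The planar Sobolev inequality for functions of bounded variation, applied after a fixed cutoff, gives $\|u^\circ\|_{L_2(V)}\le C(T(u^\circ;U)+\eta)$. By (A.1), (A.4), and Hölder's inequality,
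$$|\langle z,u^\circ\rangle|\le C\|u^\circ\|_{L_{5/3}(V)}+CL^{-2}\le C\eta^{1/5}\big(T(u^\circ;U)+\eta\big)^{4/5}+CL^{-2}.$$
Young's inequality bounds the right side by $(1-\kappa_0)T(u^\circ;U)+C\eta+CL^{-2}$. This proves the inequality on $U$, and hence the lemma. ∎
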